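# A Local Proof of Reestimation for Finite Growth Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Ristad and Yianilos on finite growth models (FGM) says that Baum-Welch/EM reestimation never lowers a model's value, and raises it whenever some subproblem makes progress. We prove it in full, zero weights included, by rescaling the new weights until their forward values equal the old ones and then applying $\log t\le t-1$ to each edge. No mixture lemma or Jensen inequality is needed.

The shortest known proof applies one scalar inequality to each path. Ours needs at most $2(|E|-|V|+1)$ of them, and regroups into $|E|-|V|+1$, which we show is the minimum. This is the sense in which it is simpler than that proof. It is not shorter on the page.

**Keywords:** *Finite Growth Model (FGM), Expectation Maximization (EM), Baum-Welch Reestimation, Weight Pushing, Network Flow.*

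## 1 Introduction

Hidden Markov models, stochastic grammars and stochastic edit distances are all evaluated by adding up products of nonnegative weights. Ristad and Yianilos [9] treat them together as *finite growth models*, in which the products run along the paths of a directed acyclic graph (DAG). Their theorem 1 reduces the task of improving such a model to separate subproblems, one for each weight function. This paper:

1. proves that theorem by an argument that examines one vertex at a time;
2. extends the conclusion to the algorithm for recursive models, without expanding the recursion; and
3. determines how many scalar inequalities a proof must add together.

The proof in [9] regards the DAG as a mixture with one component per path. It establishes an EM lemma for mixtures in the manner of [2, 4], and then rearranges the resulting sums by edge. Derivations for sum-product networks also begin with an exponentially large mixture [5, 11], and a recent account of EM compares distributions on complete hidden configurations [10].

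The shortest form of this argument that we know uses $\log t\le t-1$ in place of Jensen's inequality, a device we recall from Liporace [7]. Let $T_\omega$ be the product of the weights $w_e$ on path $\omega$, let $F=\sum_\omega T_\omega$, and let $\gamma_e$ be the fraction of $F$ due to paths through $e$. Bars denote new values. For positive weights,

$$\overline F-F=\sum_\omega T_\omega\left(\frac{\overline T_\omega}{T_\omega}-1\right)\ \ge\ \sum_\omega T_\omega\log\frac{\overline T_\omega}{T_\omega}=F\sum_e\gamma_e\log\frac{\overline w_e}{w_e},\tag{1}$$

and the last sum is the total progress made in the subproblems. We take Eq. 1 as the standard of comparison.

The idea of section 2 is to use a freedom that Eq. 1 ignores. If the new weights entering an interior vertex are multiplied by a constant, and those leaving it are divided by the same constant, then neither $\overline F$ nor the total progress changes. Such moves make the old and new forward computations agree at every vertex. The scalar inequality can then be applied to edges instead of paths.

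The ingredients are not new. The rescaling is the *weight pushing* of automata theory [8], and a version of it appears in [11]. Normalizing before taking a tangent line is Pólya's method for the inequality of the means [6]. The closest earlier idea is Akamatsu's decomposition of path entropy into edge terms [1], and our Eq. 6 is a form of the chain rule for relative entropy [3]. The inequality of lemma 1 is itself the usual EM bound. Our contribution is the direct proof by rescaling, which we have not seen elsewhere, together with the count in section 4.

The proof is shorter than that of [9], but a few lines longer than Eq. 1. If simplicity is measured by printed length alone, we have therefore fallen short of the best known proof. What it reduces is the number of inequalities being added. On the edit distance grid for two strings of length ten, Eq. 1 adds 8,097,453 of them and our proof adds 300. Section 4 shows that the least possible number is 200.

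## 2 Reestimation by Rescaling

We begin by recalling the definitions of [9]. The observation $x$ and the selection functions stay fixed throughout, so we absorb them into the notation.

**Definition 1** *An FGM is a finite DAG $(V,E)$ on vertices $1,\ldots,n$, with unique source $1$ and unique sink $n$, whose edges carry weights*

$$w_e=C(e|\Upsilon_{c(e)})\cdot M(e|\Psi_{m(e)}).$$

*Both factors are nonnegative. The indices $c(e)$ and $m(e)$ name the edge's choice model and observation model, and any number of edges may share a model. The parameters are $\Phi=(\Psi,\Upsilon)$. A path's value is the product of its weights, and $F=F(x|\Phi)$ is the total value of all source-sink paths.*

Edge $e$ runs from $s(e)$ to $d(e)$. The sets of edges entering and leaving $v$ are $\mathcal I(v)$ and $\mathcal O(v)$. Let $\gamma_e$ be the total value of the source-sink paths through $e$, divided by $F$. As in [9] we assume $F>0$, since otherwise $\gamma_e$ is undefined.

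Let $\alpha_v$ be the total value of the paths from the source to $v$, and $\beta_v$ that of the paths from $v$ to the sink. Thus $\alpha_1=\beta_n=1$ and $\alpha_n=F$. Splitting a path at an edge gives

$$\alpha_v=\sum_{e\in\mathcal I(v)}\alpha_{s(e)}w_e\quad(v\ne1),\qquad\qquad \gamma_e=\frac{\alpha_{s(e)}\,w_e\,\beta_{d(e)}}{F}.\tag{2}$$

A source-sink path leaves every interior vertex that it enters, and enters the sink once. Hence

$$\sum_{e\in\mathcal I(v)}\gamma_e=\sum_{e\in\mathcal O(v)}\gamma_e\quad(v\ne1,n),\qquad\qquad\sum_{e\in\mathcal I(n)}\gamma_e=1.\tag{3}$$

Logarithms are natural, $\log0=-\infty$, and terms with coefficient zero are omitted from all sums.

**Lemma 1** *Let $\overline w$ be any nonnegative weights on the same DAG, and let $\overline F$ be the resulting value. Then*

$$\sum_e\gamma_e\log\frac{\overline w_e}{w_e}\ \le\ \log\frac{\overline F}{F}.\tag{4}$$

**proof:** We first dispose of zeros. Delete the edges with $\gamma_e=0$, and any vertices left isolated. The source-sink paths that disappear are exactly those of old value zero, so $F$ and the remaining $\gamma_e$ are unchanged, while $\overline F$ cannot increase. If a remaining edge has $\overline w_e=0$, the left side is $-\infty$. We may therefore assume that all weights are positive, and hence so are the old and new forward values $\alpha_v$ and $\overline\alpha_v$.

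Choose $v\ne1$ and $r>0$. Multiply the new weights entering $v$ by $r$, and divide those leaving $v$ by $r$. This multiplies $\overline\alpha_v$ by $r$ and changes no other forward value. By Eq. 3 it changes neither side of Eq. 4 if $v\neq n$, and adds $\log r$ to both if $v=n$. So we may assume that $\overline\alpha_v=\alpha_v$ for every $v$.

The right side of Eq. 4 is now zero. By $\log t\le t-1$ and Eq. 2, the left side is at most

$$\sum_e\gamma_e\left(\frac{\overline w_e}{w_e}-1\right)=\sum_{v\ne1}\frac{\beta_v}{F}\sum_{e\in\mathcal I(v)}\alpha_{s(e)}(\overline w_e-w_e)=\sum_{v\ne1}\frac{\beta_v}{F}(\overline\alpha_v-\alpha_v)=0.\tag{5}$$

$\square$

The rescaled weights need not arise from any setting of the parameters. This does no harm, because the lemma concerns arbitrary weights.

**Definition 2** *With the $\gamma_e$ computed from $\Phi$, the subproblem objectives are*

$$\sum_{e:\,m(e)=i}\gamma_e\log M(e|\Psi_i')\qquad\text{and}\qquad\sum_{e:\,c(e)=i}\gamma_e\log C(e|\Upsilon_i'),$$

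*one for each observation model and one for each choice model. A parameter set $\overline\Phi$ is a Baum-Welch/EM reestimate if no objective is smaller at $\overline\Phi$ than at $\Phi$. A subproblem makes progress if its objective is larger.*

Every objective is finite at $\Phi$, since $\gamma_e>0$ forces both factors of $w_e$ to be positive. Exact maximization is a special case of the definition.

**Theorem 1** *(Ristad and Yianilos) Every Baum-Welch/EM reestimate has $F(x|\overline\Phi)\ge F(x|\Phi)$. If any subproblem makes progress, then $F(x|\overline\Phi)>F(x|\Phi)$.*

**proof:** Let $\overline w$ be the weights at $\overline\Phi$, and let $\Delta$ be the sum of the increases in all the objectives. Each edge belongs to one observation subproblem and one choice subproblem, so $\Delta$ is the left side of Eq. 4. Hence $\overline F\ge F\exp\Delta$. Here $\Delta\ge0$, and $\Delta>0$ if any subproblem makes progress. $\square$

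The proof is now complete, and nothing in it depends on the remaining sections.

## 3 Recursive Models

Theorem 1 already allows an observation model to be another FGM. The implementation in [9] goes further: it passes multiplicities down the hierarchy and solves subproblems only for the primitive models. This is justified there by expanding each child inside its parent. The quantitative form of Eq. 4, however it is proved, makes the expansion unnecessary.

Regard the hierarchy as a finite list of *entries*, headed by the top-level FGM. A primitive entry is the value of a choice model, or of a primitive observation model, at a fixed argument. Every other entry is an FGM, each of whose edge weights is the product of two later entries. An entry may be used any number of times.

The expectation step gives each entry $X$ an accumulator $\Gamma_X$, initially one for the head and zero for the rest. It then visits the FGM entries in order. At an entry $A$ with $\Gamma_A>0$ it computes the $\gamma_e$ of $A$, and adds $\Gamma_A\gamma_e$ to the accumulators of both factors of each edge $e$. The objective of a primitive model is $\sum_X\Gamma_X\log X$, taken over that model's entries.

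**Corollary 1** *If no primitive objective decreases then $\overline F\ge F$. If in addition one of them increases then $\overline F>F$.*

**proof:** An entry with $\Gamma_X>0$ has positive current value, because $F>0$ and $\gamma_e>0$ forces $w_e>0$. During the expectation step, follow the sum of $\Gamma_X\log(\overline X/X)$ over the entries not yet visited. It starts at $\log(\overline F/F)$. A visit to $A$ replaces $\Gamma_A\log(\overline A/A)$ by $\Gamma_A\sum_e\gamma_e\log(\overline w_e/w_e)$, which is no larger by lemma 1. At the end only primitive entries remain, and the sum is the total increase in the primitive objectives. $\square$

## 4 Counting Inequalities

In this section we make precise the comparison drawn in the introduction. Fix a DAG with positive weights $w$ and at least one edge. Write $\overline w_e=w_e\exp\delta_e$, and let $H$ be the hyperplane $\sum_e\gamma_e\delta_e=0$. Theorem 1 includes the statement that $\overline F\ge F$ on $H$ near the origin. To see this, take all choice values equal to one, and a single observation model whose parameters are the edge weights themselves.

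A proof that adds up inequalities in one variable expresses $\overline F-F$ as a weighted sum of their slacks.

**Definition 3** *A certificate of length $k$ is an identity*

$$\overline F-F=\sum_{j=1}^k\lambda_j(\delta)\,h_j(u_j(\delta))$$

*valid for $\delta\in H$ near $0$. Each $\lambda_j$ is continuous and positive, each $u_j$ is real valued and differentiable, and each $h_j$ is nonnegative and twice continuously differentiable on an open interval containing $u_j(0)$.*

Put $h(t)=t-1-\log t$. Then Eq. 1 gives the certificate $\sum_\omega T_\omega h(\overline T_\omega/T_\omega)$, with one term per path.

In the proof of lemma 1, the ratio of new to old weight after rescaling is

$$t_e=\frac{\overline w_e}{w_e}\cdot\frac{\overline\alpha_{s(e)}}{\alpha_{s(e)}}\cdot\frac{\alpha_{d(e)}}{\overline\alpha_{d(e)}}.$$

Rescaling preserves the difference between the two sides of Eq. 4, and Eq. 5 says that $\sum_e\gamma_e(t_e-1)=0$. So that proof establishes the identity

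$$\log\frac{\overline F}{F}-\sum_e\gamma_e\delta_e=\sum_e\gamma_e\,h(t_e).\tag{6}$$

On $H$ this yields a certificate, since $\overline F-F$ is a continuous positive multiple of $\log(\overline F/F)$.

**Theorem 2** *Let $\mu=|E|-n+1$. Then:*

1. *All but at most $2\mu$ terms on the right of Eq. 6 vanish identically.*
2. *They can be regrouped into a certificate of length $\mu$.*
3. *No certificate has length less than $\mu$.*

**proof:** Number the edges entering a vertex $v\ne1$ as $1,\ldots,\ell$. Put $a_j=\gamma_j$ and $b_j=\gamma_jt_j$, and denote their partial sums by $A_j$ and $B_j$. The term for $v$ in Eq. 5 vanishes, so $A_\ell=B_\ell$. If $\ell=1$ this gives $t_1=1$ and $h(t_1)=0$. Otherwise $v$ contributes $\ell\le2(\ell-1)$ terms. The numbers $\ell-1$ add up to $\mu$, which proves the first part.

For $p,q\in(0,1)$ let

$$D(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}=p\,h\!\left(\frac qp\right)+(1-p)\,h\!\left(\frac{1-q}{1-p}\right)\ge0.$$

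For $2\le j\le\ell$ we have

$$A_j\,D\!\left(\frac{a_j}{A_j},\frac{b_j}{B_j}\right)=a_j\log\frac{a_j}{b_j}+A_{j-1}\log\frac{A_{j-1}}{B_{j-1}}-A_j\log\frac{A_j}{B_j}.$$

Since $A_\ell=B_\ell$, these $\ell-1$ expressions telescope to $\sum_{j=1}^{\ell}a_j\log(a_j/b_j)$, which is the contribution of $v$ to Eq. 6. Only the second argument of $D$ depends on $\delta$, so the second part follows.

For the third part we adapt the familiar Hessian rank bound for sums of squares. Suppose a certificate has length $k<\mu$. At $\delta=0$ its left side vanishes, so every $h_j$ attains its minimum value zero at $u_j(0)$, and has zero derivative there. Let $K$ be the subspace of $H$ on which the differentials at $0$ of all the $u_j$ vanish. Then

$$\dim K\ \ge\ |E|-1-k\ \ge\ n-1.$$

Take $\delta\in K$ and evaluate the certificate at $\tau\delta$ as $\tau\to0$. Each $u_j$ changes by $o(\tau)$, so the right side is $o(\tau^2)$. The left side is $\sum_\omega T_\omega(\exp(\tau\delta_\omega)-1)$, where $\delta_\omega$ is the sum of $\delta$ along $\omega$. Its $\tau^2$ coefficient is $\frac12\sum_\omega T_\omega\delta_\omega^2$, so every $\delta_\omega$ is zero.

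Any two paths from the source to $v$ can be completed by the same path to the sink. They therefore have the same $\delta$-sum, which we call $\pi_v$. Then $\delta_e=\pi_{d(e)}-\pi_{s(e)}$ and $\pi_1=\pi_n=0$. Hence $\dim K\le n-2$, a contradiction. $\square$

The lower bound applies only to proofs of the form in definition 3. It does not rule out a shorter argument of another kind.
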